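# Efficient estimation in the supremum norm for the functional varying-coefficient model under arbitrary heteroskedasticity

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the varying-coefficient model for a functional response whose covariance operator depends on the covariates in an unknown way. We construct a closed-form estimator that converges weakly, in the supremum norm, to the Gaussian process of the semiparametric efficiency bound. The covariance need not be separable, invertible, or smooth in the covariates. Apart from moment conditions, we require only the conditions used for the functional central limit theorem of least squares. The limiting variance never exceeds that of the local-linear generalized method of moments (GMM), and it can be smaller by an arbitrarily large factor. Under mild nondegeneracy, local GMM can be efficient only when the covariance is separable. The result holds even when the efficient influence function has unbounded paths, and it yields simultaneous confidence bands.

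## 1. Introduction

Imaging studies often record a curve or surface $Y$ on $\mathcal S=[0,1]^d$ and a covariate vector $X\in\mathbb R^p$ for each subject. The functional varying-coefficient model is
$$Y(s)=X^{T}\beta(s)+U(s),\qquad E\{U(s)\mid X\}=0, \tag{1.1}$$
where $\beta$ is continuous. The conditional covariance $\Sigma_X(s,t)=E\{U(s)U(t)\mid X\}$ is unknown and may vary with $X$.

Zhu, Li and Kong (2012) proved weak convergence of the local-linear least squares estimator. Guha Niyogi, Zhong and Zhou (2022), hereafter GZZ, introduced a local-linear GMM estimator for the *separable* case $\Sigma_X(s,t)=\sigma^2(X)\Sigma_0(s,t)$. Their main result, Theorem 2, gives for $d=1$ a Gaussian limit with variance
$$\mathcal A_m(s)=\operatorname{Var}\{m(X)U(s)\},\qquad m=(D^TQ_sD)^{-1}D^TQ_s\,\mathfrak M . \tag{1.2}$$
Here $\mathfrak M(X)$ is a given vector of instruments, $D=E\{\mathfrak M(X)X^T\}$, and $Q_s$ is a weight matrix built from eigen-components. GZZ also argue that the instrument $X/\sigma^2(X)$ is optimal among local-linear GMM estimators. This leaves open what the best limit is among all regular estimators, and whether it can be reached with $\Sigma_X$ unknown.

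For finite-dimensional responses, the bound is due to Chamberlain (1987). It is attained by Robinson (1987) and Delgado (1992), and with kernel methods by Bennett and Kallus (2023). The last result requires bounded residuals and a conditional covariance with eigenvalues bounded away from zero. No covariance operator in infinite dimensions has that property. Guha Niyogi and Zhong (2024) treat dense functional responses with constant coefficients. Luedtke and Chung (2023) obtain efficient root-$n$ estimators of Hilbert-valued parameters when the efficient influence function is a square-integrable element of the Hilbert space. The analogous route is closed in the supremum norm, because that function can be unbounded (Section 5).

This article makes three contributions.

1. We give an estimator with an explicit Gaussian limit in $C(\mathcal S)^p$ and a consistent bootstrap (Theorem 1). The separability, covariance smoothness, alignment and eigenvalue conditions of GZZ are not needed. Measurement error and any dimension $d$ are allowed.
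2. We show that this limit is optimal, in the convolution sense and in a local minimax sense (Theorem 2).
3. We show that it improves on (1.2) for every instrument and weight, and we determine when equality is possible (Theorem 3).

The construction draws on known ideas. Additional instruments under heteroskedasticity go back to Cragg (1983). Ridge regularization of infinitely many moments is due to Carrasco and Florens (2000), and is used with reproducing kernels by Bennett and Kallus (2023). Our correction has the form of a control-variate regression (Oates, Girolami and Chopin, 2017; Portier and Segers, 2019). For finitely many controls, a uniform central limit theorem is given by Arradi-Alaoui (2021). The main work here is to prove tightness with a continuum of estimated controls.

Section 2 describes the model and its moment conditions, and Section 3 defines the estimator. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. All proofs are in the appendices.

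## 2. Functional model and moment conditions

### 2.1 Model

Let $P$ be the law of $(X,Y)$. For $i=1,\dots,n$ we observe $X_i$ and
$$Y_{ij}=Y_i(s_j)+\varepsilon_{ij},\qquad j=1,\dots,r,$$
on a deterministic grid that depends on $n$. The triples $(X_i,Y_i,\varepsilon_i)$ are independent and identically distributed. The model of GZZ has $\varepsilon=0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm over $\mathcal S$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Sample averages are denoted by $P_n$, and $\mathbb G_n=\sqrt n(P_n-E)$. Put $\Omega=E(XX^T)$.

### 2.2 Mean-zero functions and the efficient covariance

Let $m$ be a bounded measurable real function with $E\{m(X)X\}=0$. Then $m(X)Y(t)$ has mean zero whatever the value of $\beta$. It can therefore be used to reduce variance at any location $s$, including $s\ne t$.

Let $\mathcal N\subset L^2(P)$ be the closed linear span of the variables $m(X)U(t)$, over all such $m$ and all $t\in\mathcal S$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$, applied coordinatewise. Define
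$$\psi(s)=\Omega^{-1}(I-\Pi)\{XU(s)\},\qquad V(s,t)=E\{\psi(s)\psi(t)^T\}. \tag{2.1}$$

Let $\mathcal T$ be the closed span of the coordinates of all the $\psi(s)$. The reproducing kernel Hilbert space $\mathbb H$ of $V$ consists of the functions $b(s)=E\{\psi(s)\ell_b\}$ with $\ell_b\in\mathcal T$. Its norm is $\|b\|_{\mathbb H}=\|\ell_b\|_2$.

## 3. Three-step estimation procedure

### 3.1 Step-I: Least squares

Choose smoothing weights $w_1(s),\dots,w_r(s)$, and put $L_nu(s)=\sum_jw_j(s)u_j$ for $u\in\mathbb R^r$. For a function $u$, take $u_j=u(s_j)$. With $\widehat\Omega=P_n(XX^T)$, compute
$$\widetilde Y_i=L_n(Y_{i1},\dots,Y_{ir}),\qquad \breve\beta=\widehat\Omega^{-1}P_n(X\widetilde Y),\qquad \widehat U_i=\widetilde Y_i-X_i^T\breve\beta .$$
With local-linear weights, $\breve\beta$ is the initial estimator of GZZ. If $\widehat\Omega$ is singular, all estimators are set to zero.

### 3.2 Step-II: Gram matrix of the mean-zero functions

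Put $\widetilde X=X/(1+|X|)$. Let $\mathbf X$ and $\widetilde{\mathbf X}$ be the $n\times p$ matrices with rows $X_i^T$ and $\widetilde X_i^T$. Define the $n\times n$ matrices
$$\mathbf H=I-\widetilde{\mathbf X}(\mathbf X^T\widetilde{\mathbf X})^{-1}\mathbf X^T,\qquad \mathbf K_{il}=e^{-|X_i-X_l|^2},\qquad \mathbf G_{il}=(\mathbf H\mathbf K\mathbf H^T)_{il}\int_{\mathcal S}\widehat U_i\widehat U_l .$$

### 3.3 Step-III: Corrected estimates

For $\alpha_n>0$, let $\mathbf R=\{I+\mathbf G/(n\alpha_n)\}^{-1}$, and set
$$\widehat\psi_i(s)=\widehat\Omega^{-1}\sum_{l=1}^n\mathbf R_{il}X_l\widehat U_l(s),\qquad \widehat\beta(s)=\breve\beta(s)+\frac1n\sum_{i=1}^n\widehat\psi_i(s). \tag{3.1}$$
The same matrix $\mathbf R$ serves all locations, and $\Sigma_X$ is never estimated. For inference, draw independent standard normal variables $g_i$ and put $\widehat{\mathcal Z}=n^{-1/2}\sum_ig_i\widehat\psi_i$.

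## 4. Asymptotic results

We use the following conditions.

- **(C1)** $\Omega$ is nonsingular. For some $a>2$, $E|X|^a<\infty$ and $\sup_sE|U(s)|^a<\infty$.
- **(C2)** $U$ is continuous in probability, and the coordinates of $\{XU(s):s\in\mathcal S\}$ form a Donsker class.
- **(C3)** The $w_j$ are continuous, $\sum_jw_j(s)=1$, and $\sum_j|w_j(s)|\le c_w$ for a constant $c_w$. Moreover, $w_j(s)=0$ when $|s-s_j|>h$, where $h=h_n\to0$.
- **(C4)** For some $\tau\ge0$, $E(e^{u^T\varepsilon}\mid X,U)\le e^{\tau^2|u|^2/2}$ for all $u\in\mathbb R^r$. Also $\tau\lambda_n\to0$, where $\lambda_n=E\|\sum_jg_jw_j\|_\infty$ with $g_j$ independent standard normal.
- **(C5)** $\alpha_n\to0$ and $n^{1/2-1/a}\alpha_n\to\infty$.

**Remark 1.** Conditions (C1) and (C2) follow from conditions (C3)–(C5) of GZZ, read with the exponent $a>2$ of their (C9). Condition (C4) is void without measurement error. The choice $\alpha_n=1/\log n$ satisfies (C5) for every $a>2$, so a single estimator covers all these laws.

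Local polynomial weights on regular grids satisfy (C3), with $\lambda_n^2=O\{\log(1/h)/(rh^d)\}$; see Berger, Hermann and Holzmann (2023).

Our first lemma identifies $V$ as the covariance of generalized least squares with $\Sigma_X$ known. A subscript $F$ denotes restriction to a finite set $F\subset\mathcal S$. For a positive semidefinite matrix $A$, possibly singular, $y^TA^{-1}y$ means $\sup_u(2u^Ty-u^TAu)$.

**Lemma 1.** *Assume (C1) and (C2).*

*(i) If $m$ is measurable, $E|m(X)X|<\infty$, $E\{m(X)X\}=0$ and $m(X)U(t)\in L^2$, then $m(X)U(t)\in\mathcal N$.*

*(ii) For $b\in\mathbb H$, $E(\ell_b\mid X)=0$ and $E\{U(t)\ell_b\mid X\}=X^Tb(t)$.*

*(iii) A function $b$ lies in $\mathbb H$ if and only if*
$$\mathcal I(b)=\sup_F E\{(X^Tb)_F^T\,\Sigma_{X,F}^{-1}\,(X^Tb)_F\}<\infty ,$$
*and then $\|b\|_{\mathbb H}^2=\mathcal I(b)$.*

The main result is as follows.

**Theorem 1.** *Assume (C1)–(C5). There is a centered Gaussian process $\mathcal Z$ with continuous paths and covariance $V$, and*
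$$\sqrt n(\widehat\beta-L_n\beta)\Rightarrow\mathcal Z\quad\text{in }C(\mathcal S)^p .$$
*For each fixed $s$, $\sqrt n(\widehat\beta-L_n\beta)(s)=\mathbb G_n\psi(s)+o_P(1)$. The conditional law of $\widehat{\mathcal Z}$ given the data converges weakly, in probability, to the law of $\mathcal Z$.*

**Remark 2.** The centering $L_n\beta$ is that of least squares, so the correction adds no first-order bias. For local-linear weights it gives the $h^2$ bias term of GZZ. Their bandwidth condition forces $nh^4\to\infty$. Ours permits
$$\sqrt n\,\|L_n\beta-\beta\|_\infty\to0. \tag{4.1}$$
Suppose that $\beta$ is Hölder of order $\gamma$ and the grid is regular. Local polynomials of sufficient degree have bias $O(h^\gamma)$. Hence (C3), (C4) and (4.1) can hold together when $r\gg n^{d/(2\gamma)}$ without noise, and when $r\gg n^{d/(2\gamma)}\log n$ with noise.

**Remark 3.** Assume (4.1) and $V_{kk}\not\equiv0$. Then $\|\mathcal Z_k\|_\infty$ has a continuous distribution (Tsirelson, 1975). Let $\widehat c$ be the conditional $q$-quantile of $\|\widehat{\mathcal Z}_k\|_\infty$. By Theorem 1, the band $\widehat\beta_k\pm\widehat c/\sqrt n$ covers $\beta_k$ on all of $\mathcal S$ with probability tending to $q$. Multiplier bands for least squares appear in Zhu, Li and Kong (2012).

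We turn to optimality. A competing estimator $T_n$ takes values in $C(\mathcal S)^p$ and may use the complete curves. The noise is drawn from a fixed conditional law that satisfies (C4) for every value of $(X,Y)$.

Let $P_{\theta,b}$ be a path through $P$ in model (1.1) with coefficient function $\beta+\theta b$. We call $T_n$ *regular along* a linear space $\mathbb H_0$ if $\sqrt n(T_n-\beta)-b$ has the same limit law under $P_{1/\sqrt n,b}$ for all $b\in\mathbb H_0$.

Elements of $\mathbb H$ may be less smooth than $\beta$, so we also consider polynomial perturbations. Let $B_J$ be the Bernstein operator of degree $J$ on $\mathcal S$. Let $P^J_{\theta,b}$ be the image of $P_{\theta,b}$ under $Y\mapsto X^T\beta+B_J(Y-X^T\beta)$. It obeys (1.1) with coefficient function $\beta+\theta B_Jb$. For a bounded continuous loss $\mathcal L\ge0$ with convex symmetric sublevel sets, put
$$\mathcal R_J(T)=\sup_{I\subset\mathbb H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{b\in I}\ E_{P^J_{1/\sqrt n,b}}\,\mathcal L\{\sqrt n(T_n-\beta)-B_Jb\}.$$

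**Theorem 2.** *Assume (C1)–(C5). For every $b\in\mathbb H$ there is such a path $P_{\theta,b}$ that is differentiable in quadratic mean at $0$ with score $\ell_b$. If $U$ is Gaussian given $X$, the path can be chosen to leave the joint law of covariates and errors unchanged. For these paths the following hold.*

*(a) If $T_n$ is regular along a dense subspace of $\mathbb H$, its limit law is that of $\mathcal Z+\mathcal Z'$, with $\mathcal Z'$ independent of $\mathcal Z$.*

*(b) Every estimator satisfies $\liminf_{J\to\infty}\mathcal R_J(T)\ge E\mathcal L(\mathcal Z)$.*

*(c) Under (4.1), $\widehat\beta$ is regular along $\mathbb H$ with $\mathcal Z'=0$, and $\mathcal R_J(\widehat\beta)\to E\mathcal L(\mathcal Z)$.*

**Remark 4.** Every $b\in\mathbb H$ equals $\Omega^{-1}E\{XU(\cdot)\ell_b\}$, so it is as smooth as $XU$ is in mean square. With smooth errors, part (a) therefore applies within the corresponding class of smooth coefficient functions. With rough errors, part (b) shows that a gain from the smoothness of $\beta$ cannot survive an arbitrarily slight smoothing of the errors.

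Finally, we compare $V$ with (1.2). Call $m:\mathbb R^p\to\mathbb R^p$ a *local instrument at $s$* if $E\{m(X)X^T\}=I$ and $m(X)U(s)\in L^2$. Every choice of instruments and weights in (1.2) produces one.

**Theorem 3.** *Assume (C1) and (C2).*

*(a) Every local instrument at $s$ satisfies $\mathcal A_m(s)-V(s,s)=\operatorname{Var}\{m(X)U(s)-\psi(s)\}\succeq0$.*

*(b) Let $\Sigma_X=\sigma^2(X)\Sigma_0$, with $\sigma>0$ and $\Omega_\sigma=E\{XX^T/\sigma^2(X)\}$ finite. Then $V(s,t)=\Sigma_0(s,t)\Omega_\sigma^{-1}$, and $m(X)=\Omega_\sigma^{-1}X/\sigma^2(X)$ gives $\mathcal A_m(s)=V(s,s)$.*

*(c) Suppose that $X\ne0$ and, for each $s$, $\Sigma_X(s,s)>0$ almost surely. Suppose also that no decomposition $\mathbb R^p=E_1\oplus E_2$ into nonzero subspaces has $P(X\in E_1\cup E_2)=1$. If at every $s$ some local instrument has $\mathcal A_m(s)=V(s,s)$, then $\Sigma_X$ is separable.*

Thus the instrument recommended by GZZ is efficient in model (1.1) at separable laws, and (3.1) matches it without estimating $\sigma^2$. At nonseparable laws satisfying the conditions in (c), no local GMM estimator is efficient.

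## 5. An example

Take $d=p=1$ and $0<\rho<1$. Let $X,\xi_k,\xi_k'$, $k\ge1$, be independent, with $X$ and $\xi_k$ uniform on $\{-1,1\}$. Put $q_k=1/\{k\log(k+2)\}$. Let $\xi_k'=\pm q_k^{-1/2}$ with probability $q_k/2$ each, and $\xi_k'=0$ otherwise.

Let $\chi_j$ be the tent function of height one on $[1/(j+1),1/j]$, with its peak at the midpoint $t_j$. Define
$$\zeta_k=\rho X\xi_k+\sqrt{1-\rho^2}\,\xi_k',\qquad U=\sum_{k\ge1}\big(k^{-1/2}\xi_k\chi_{2k-1}+k^{-2}\zeta_k\chi_{2k}\big).$$
The coefficient of $\chi_j$ is $O(j^{-1/2})$, and $\chi_j$ has Lipschitz constant $O(j^2)$. All paths of $U$ therefore lie in one Hölder ball of order $1/4$, so (C1) and (C2) hold.

Here $E\{m(X)X\}=0$ only for constant $m$. Hence $\mathcal N$ is spanned by the orthonormal variables $\xi_k,\zeta_k$, $k\ge1$. Taking inner products gives $\Pi(X\xi_k)=\rho\zeta_k$ and $\Pi(X\zeta_k)=\rho\xi_k$.

**The gain is unbounded.** The variance $\Sigma_X(s,s)=EU(s)^2$ does not depend on $X$, and every local instrument has $Em(X)^2\ge1$. Therefore
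$$V(s,s)=(1-\rho^2)\,EU(s)^2\le(1-\rho^2)\,\mathcal A_m(s)$$
for all $s$ and $m$. The same holds if we keep only the term $k=1$ and use infinitely differentiable bumps.

**The efficient influence function is unbounded.** We have
$$\psi(t_{2k-1})=k^{-1/2}\{(1-\rho^2)X\xi_k-\rho\sqrt{1-\rho^2}\,\xi_k'\}.$$
Fix $n$, and consider the events that exactly one of the $n$ copies of $\xi_k'$ is nonzero. They are independent over $k$, and their probabilities $nq_k(1-q_k)^{n-1}$ are not summable. On the $k$th event,
$$\Big|\sum_i\psi_i(t_{2k-1})\Big|\ge\rho\sqrt{(1-\rho^2)\log(k+2)}-nk^{-1/2}.$$
By the Borel–Cantelli lemma, $\sup_k|\mathbb G_n\psi(t_{2k-1})|=\infty$ almost surely, for every $n$. No estimator with bounded paths is then uniformly close to the oracle $\beta+P_n\psi$. Theorem 1 nevertheless applies.

## 6. Discussion

A single $n\times n$ linear system turns least squares into an efficient estimator of the whole coefficient function, whatever the form of the heteroskedasticity. Efficiency here refers to the model defined by (1.1) alone. The limit theorems hold at each fixed law and give no rate of approach to the bound. We have not studied data-driven choices of $\alpha_n$, subject-specific grids, or finite-sample performance.

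## Appendix A. Technical details

Write $\alpha=\alpha_n$, $\delta_n=n^{1/a-1/2}$ and $a'=a/(a-1)\in(1,2)$. Condition (C5) says that $\alpha\to0$ and $\delta_n/\alpha\to0$. Let $\omega(u,\eta)=\sup_{|s-t|\le\eta}|u(s)-u(t)|$. The $\varsigma_i$ are independent random signs and the $g_i$ are independent standard normal variables, all independent of the data. Constants $c$ do not depend on $n$.

We use four standard facts. In them, $N$ is a continuous seminorm and $q\ge1$.

**(F1)** Let $f$ be a centered, $L^2$-continuous process on $\mathcal S$ that forms a Donsker class. Its Gaussian limit has continuous paths. With outer expectations, $\sup_nE\|\mathbb G_nf\|_\infty^q<\infty$ for $q<2$, and $E\omega(\mathbb G_nf,\eta_n)\to0$ whenever $\eta_n\to0$. The same holds for $gf$ (van der Vaart and Wellner, 1996, Lemma 2.3.11 and Theorem 2.9.2).

**(F2)** For independent integrable $\xi_i$,
$$\Big\|N\Big(\sum(\xi_i-E\xi_i)\Big)\Big\|_q\le2\Big\|N\Big(\sum\varsigma_i\xi_i\Big)\Big\|_q\le\sqrt{2\pi}\,\Big\|N\Big(\sum g_i\xi_i\Big)\Big\|_q .$$
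For centered $\xi_i$, also $\|N(\sum\varsigma_i\xi_i)\|_q\le2\|N(\sum\xi_i)\|_q$. For fixed vectors $x_i$ and reals $c_i$, $EN(\sum\varsigma_ic_ix_i)\le\max_i|c_i|\,EN(\sum\varsigma_ix_i)$ (Ledoux and Talagrand, 1991, Sections 4.2 and 6.1).

**(F3)** If $\xi$ and $\xi'$ are centered Gaussian vectors with $\operatorname{Cov}\xi\preceq\operatorname{Cov}\xi'$, then $EN(\xi)^q\le EN(\xi')^q$. This follows from Jensen's inequality.

**(F4)** If $\xi\in\mathbb R^r$ satisfies $Ee^{u^T\xi}\le e^{|u|^2/2}$ for all $u$, then $\|N(\xi)\|_q\le c_qEN(g_1,\dots,g_r)$, where $c_q$ depends only on $q$. This is Talagrand's comparison inequality (Vershynin, 2018, Sections 8.5–8.6).

Fix a coordinate $X^{(k)}$ of $X$, and put
$$U_n=L_n(U+\varepsilon),\qquad f=X^{(k)}U,\qquad f_n=X^{(k)}U_n,\qquad e=(I-\Pi)f .$$
Thus $e$ is the $k$th coordinate of $\Omega\psi$. The matrix $\widetilde\Omega=E(\widetilde XX^T)$ is positive definite by (C1).

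Both $U$ and $f$ are continuous in probability. The family $\{U(s)^2\}$ is uniformly integrable, and $\{f(s)\}$ is totally bounded in $L^2$ because it is Donsker. Hence $U$ and $f$ are uniformly continuous maps from $\mathcal S$ to $L^2$.

### A.1 Preliminary lemmas

**Proof of Lemma 1.** (i) Let $m_j=m1(|m|\le j)$. The function $m_j(X)-E\{m_j(X)X^T\}\widetilde\Omega^{-1}\widetilde X$ is bounded and orthogonal to $X$. Since $E\{m_j(X)X\}\to0$, its product with $U(t)$ tends to $m(X)U(t)$ in $L^2$.

(ii) Let $\mathcal M$ be the $L^2$ closure of the variables $z_m=\sum_{t\in F}m_t(X)U(t)$, with $F$ finite and each $m_t$ bounded. It contains $\mathcal N$ and $\mathcal T$, and its elements have conditional mean zero given $X$. For bounded $m$, apply (i) to $m(X)-E\{m(X)X^T\}\Omega^{-1}X$. This gives
$$m(X)U(t)-E\{m(X)X^T\}\psi(t)\in\mathcal N .$$
Consequently $\mathcal M=\mathcal N\oplus\mathcal T$. Also, $E\{m(X)U(t)\ell_b\}=E\{m(X)X^Tb(t)\}$ for every bounded $m$, which proves (ii).

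(iii) Put $y=(X^Tb)_F$ and $A(m)=E\{m(X)^Ty\}$. We claim that
$$\mathcal I(b)=\sup_{F,m}\{2A(m)-Ez_m^2\}.$$
The inequality $\ge$ is immediate. For the reverse, take $m=(\Sigma_{X,F}+\eta I)^{-1}y\,1(|X|\le1/\eta)$. The expression in braces is then at least $E\{y^T(\Sigma_{X,F}+\eta I)^{-1}y\,1(|X|\le1/\eta)\}$. Let $\eta\downarrow0$ and use monotone convergence.

By the Riesz theorem, the supremum is finite exactly when $A(m)=E(z_m\ell)$ for some $\ell\in\mathcal M$ and all $m$. It then equals $E\ell^2$. For $b\in\mathbb H$, part (ii) shows that $\ell=\ell_b$ works. Conversely, any such $\ell$ is orthogonal to $\mathcal N$, so $\ell=\ell_{b'}$ for some $b'\in\mathbb H$. Part (ii) and the nonsingularity of $\Omega$ give $b=b'$. ∎

**Lemma 2.** *(i) Uniformly in $s$, $U_n(s)\to U(s)$ and $f_n(s)\to f(s)$ in $L^2$. Moreover, $\sup_{n,s}\|U_n(s)\|_a<\infty$.*

*(ii) Let $\Gamma_n$ be a centered Gaussian process with the covariance of $f_n$. If $\zeta_n$ is $\mathbb G_nf_n$, $\mathbb G_n(gf_n)$ or $\Gamma_n$, then*
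$$\sup_nE\|\zeta_n\|_\infty^{a'}<\infty,\qquad E\omega(\zeta_n,\eta_n)\to0\ \text{ whenever }\eta_n\to0. \tag{A.1}$$

*Proof.* By (F4), $E(\|L_n\varepsilon\|_\infty^a\mid X,U)\le(c\tau\lambda_n)^a\to0$. Part (i) now follows from (C3), Minkowski's inequality and uniform $L^2$ continuity.

For (ii), note that (C4) gives $E(\varepsilon\mid X,U)=0$ and $E(\varepsilon\varepsilon^T\mid X,U)\preceq\tau^2I$. In each of the three cases we can write $\zeta_n=L_n\zeta^U+L_n\zeta^\varepsilon$, separating the contributions of $U$ and $\varepsilon$. In the Gaussian case the two terms are independent.

Condition (C3) gives
$$\|L_nu\|_\infty\le c_w\|u\|_\infty,\qquad \omega(L_nu,\eta)\le c_w^2\,\omega(u,\eta+2h).$$
The second bound uses $L_nu(s)-L_nu(t)=\sum_{j,l}w_j(s)w_l(t)\{u(s_j)-u(s_l)\}$. Hence $L_n\zeta^U$ satisfies (A.1), by (F1) and the integrability of Gaussian suprema.

In the first two cases, condition on all the $X_i$, $U_i$ and $g_i$. Then $\zeta^\varepsilon$ is sub-Gaussian, with variance proxy $\tau^2P_n(X^{(k)})^2$ or $\tau^2P_n(gX^{(k)})^2$. In the third case the proxy is $\tau^2E(X^{(k)})^2$. In all cases (F4) gives $E\|L_n\zeta^\varepsilon\|_\infty^2\le c\tau^2\lambda_n^2\to0$. ∎

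We next define the population version of Steps II and III. Let $\mathcal K$ be the reproducing kernel Hilbert space of $e^{-|x-x'|^2}$, with feature map $\Phi$. Put $\mathcal H=\mathcal K\otimes L^2(\mathcal S)$ and
$$\Lambda=E\{\Phi(X)X^T\}\widetilde\Omega^{-1},\qquad M=\Phi(X)-\Lambda\widetilde X,\qquad W_n=M\otimes U_n\in\mathcal H .$$
The variable $M$ is bounded, and $E(MX^T)=0$. Also $EW_n=0$, and $\sup_nE\|W_n\|^a<\infty$ by Lemma 2(i).

Let $C_n=E(W_n\otimes W_n)$. For a square-integrable real variable $y$, put
$$v_y=(C_n+\alpha)^{-1}E(yW_n),\qquad Ty=\langle W_n,v_y\rangle .$$
Then $v_y$ minimizes $E(y-\langle W_n,v\rangle)^2+\alpha\|v\|^2$, and
$$E\{W_n(y-Ty)\}=\alpha v_y,\qquad E(Ty)^2+\alpha\|v_y\|^2=E(y\,Ty)\le Ey^2 . \tag{A.2}$$
For the last inequality, apply Cauchy–Schwarz once to get $\|Ty\|_2\le\|y\|_2$, and then once more. These relations also hold for ridge regression under an empirical measure.

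Define $v_n(s)=v_{f_n(s)}$ and $e_n(s)=f_n(s)-Tf_n(s)$. By (A.2), $\sup_s\|v_n(s)\|=O(\alpha^{-1/2})$.

**Lemma 3.** *For each $s$, $\|e_n(s)-e(s)\|_2\to0$.*

*Proof.* Let $\mathcal N_0$ be the set of $z\in L^2(P)$ with
$$\inf_{v\in\mathcal H}\limsup_n\|\langle W_n,v\rangle-z\|_2=0 .$$
It is a closed linear space. We first show that it contains $\mathcal N$.

Take $v=\kappa\otimes\nu$, where $\kappa\in\mathcal K$ and $\nu$ is a bounded probability density supported near $t$. Then $\langle W_n,v\rangle=\langle M,\kappa\rangle\int\nu U_n$. By Lemma 2(i) and $L^2$ continuity, $\langle M,\kappa\rangle U(t)\in\mathcal N_0$.

Now let $m$ be bounded with $E\{m(X)X\}=0$. The space $\mathcal K$ is dense in $L^2(Q)$ for every finite measure $Q$ on $\mathbb R^p$ (Steinwart and Christmann, 2008, Theorem 4.63). Take $Q(A)=E[\{1+U(t)^2\}1(X\in A)]$, and let $\kappa\to m$ in $L^2(Q)$. Then $E\{\kappa(X)X\}\to0$, and
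$$\langle M,\kappa\rangle U(t)=\big[\kappa(X)-E\{\kappa(X)X^T\}\widetilde\Omega^{-1}\widetilde X\big]U(t)\to m(X)U(t)$$
in $L^2$. Hence $\mathcal N\subset\mathcal N_0$.

For every fixed $v$, we have $\|e_n(s)\|_2^2\le\|f_n(s)-\langle W_n,v\rangle\|_2^2+\alpha\|v\|^2$. Since $\Pi f(s)\in\mathcal N_0$ and $\alpha\to0$, it follows that $\limsup_n\|e_n(s)\|_2\le\|e(s)\|_2$.

On the other hand, each $\langle W_n,v\rangle$ equals $\sum_jm_j(X)\{U(s_j)+\varepsilon_j\}$, where $m_j(X)=\langle M\otimes w_j,v\rangle$ is bounded and orthogonal to $X$. It is thus an element of $\mathcal N$ plus a variable with mean zero given $(X,U)$. Both parts are orthogonal to $e(s)$. Therefore
$$E\{e_n(s)e(s)\}=E\{f_n(s)e(s)\}\to\|e(s)\|_2^2 .$$
Expanding $\|e_n(s)-e(s)\|_2^2$ completes the proof. ∎

The next lemma supplies tightness. By Section 5, it cannot be deduced from a Donsker property of $e$. We compare covariances instead.

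**Lemma 4.** *The process $\zeta_n=\mathbb G_ne_n$ satisfies (A.1).*

*Proof.* Let $\widetilde C=P_n(W_n\otimes W_n)$. Symmetrization in the Hilbert–Schmidt norm gives
$$E\|\widetilde C-C_n\|\le\frac2nE\Big(\sum_i\|W_{ni}\|^4\Big)^{1/2}\le\frac2n\Big\|\max_i\|W_{ni}\|\Big\|_2\big(nE\|W_n\|^2\big)^{1/2}\le c\delta_n .$$
Hence $\vartheta=\max(1,\|\widetilde C-C_n\|/\alpha)$ has bounded expectation. By (A.2), simultaneously for all square-integrable $y$,
$$P_n(Ty)^2=\langle v_y,\widetilde Cv_y\rangle\le\vartheta\{E(Ty)^2+\alpha\|v_y\|^2\}\le\vartheta\,Ey^2 .$$

Apply this to all linear combinations of the $f_n(s)$. Given the data, the Gaussian process $n^{-1/2}\sum_ig_i(Tf_n)_i$ then has covariance dominated by that of $\sqrt\vartheta\,\Gamma_n$. Both processes lie in the finite-dimensional span of the $w_j$. Since $Tf_n$ is centered, (F2) and (F3) give, for $1\le q\le2$,
$$EN(\mathbb G_nTf_n)^q\le2\pi\,E\vartheta\;EN(\Gamma_n)^q .$$
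Take $N=\|\cdot\|_\infty$ with $q=a'$, and $N=\omega(\cdot,\eta_n)$ with $q=1$. Lemma 2(ii) gives (A.1) for $\mathbb G_nTf_n$, and hence for $\mathbb G_ne_n$. ∎

Write $\|y\|_{P_n}=(P_n\|y\|^2)^{1/2}$.

**Lemma 5.** *We have $\sup_s\|(P_n-E)\{e_n(s)W_n\}\|=O_P(\delta_n)$ and $\sup_s\|e_n(s)\|_{P_n}=O_P(1)$.*

*Proof.* Put $S_n=E_\varsigma\|n^{-1/2}\sum_i\varsigma_ie_{ni}\|_\infty$. By Lemma 4 and (F2), $\|S_n\|_{a'}=O(1)$. Khintchine's inequality gives $\sup_s\|e_n(s)\|_{P_n}\le cS_n$, which proves the second claim.

Given the data, let $(\gamma_i)$ be a centered Gaussian vector with covariances $\langle W_{ni},W_{nl}\rangle$. For all reals $c_i$, $\|\sum_ic_iW_{ni}\|=\sqrt{\pi/2}\,E_\gamma|\sum_ic_i\gamma_i|$. The last inequality in (F2) therefore gives
$$\begin{aligned}E_\varsigma\sup_s\Big\|\sum_i\varsigma_ie_{ni}(s)W_{ni}\Big\|&\le c\,E_\gamma E_\varsigma\Big\|\sum_i\varsigma_i\gamma_ie_{ni}\Big\|_\infty\\&\le c\sqrt n\,S_n\,E_\gamma\max_i|\gamma_i|\le c\sqrt n\,S_n\Big(\sum_i\|W_{ni}\|^a\Big)^{1/a}.\end{aligned}$$
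By Hölder's inequality, the right side has expectation $O(n^{1/2+1/a})$. Symmetrization and division by $n$ give the first claim. ∎

### A.2 Proof of Theorem 1

*Step 1: the estimator as a ridge regression.* We work on the event that $\widehat\Omega$ is nonsingular, whose probability tends to one. Let $\widehat\Lambda$ be the sample version of $\Lambda$, and put
$$\widehat M_i=\Phi(X_i)-\widehat\Lambda\widetilde X_i=\sum_l\mathbf H_{il}\Phi(X_l),\qquad \widehat W_i=\widehat M_i\otimes\widehat U_i,\qquad \widehat f_i=X_i^{(k)}\widehat U_i .$$
Then $\mathbf G_{il}=\langle\widehat W_i,\widehat W_l\rangle$. With $\widehat C=P_n(\widehat W\otimes\widehat W)$, define
$$\widehat v(s)=(\widehat C+\alpha)^{-1}P_n\{\widehat f(s)\widehat W\},\qquad \widehat e_i(s)=\widehat f_i(s)-\langle\widehat W_i,\widehat v(s)\rangle .$$
The fitted values of this regression are $\mathbf G(\mathbf G+n\alpha I)^{-1}\widehat f$, so $\widehat e=\mathbf R\widehat f$. Thus $\widehat e_i$ is the $k$th coordinate of $\widehat\Omega\widehat\psi_i$.

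Since $P_n\widehat f=0$, the $k$th coordinate of $\sqrt n\,\widehat\Omega(\widehat\beta-L_n\beta)(s)$ equals
$$\mathbb G_nf_n(s)-\langle\sqrt nP_n\widehat W,\widehat v(s)\rangle . \tag{A.3}$$

*Step 2: the effect of using residuals.* Let $\Delta=\breve\beta-L_n\beta=\widehat\Omega^{-1}P_n(XU_n)$, so that $\widehat U_i=U_{ni}-X_i^T\Delta$. Lemma 2 gives $\|\Delta\|_\infty=O_P(n^{-1/2})$. Chebyshev's inequality gives $\|\widehat\Lambda-\Lambda\|=O_P(n^{-1/2})$. Since $M$ and $\widetilde X$ are bounded, and $\max_i|X_i|=O_P(n^{1/a})$, we obtain
$$\|\widehat W-W_n\|_{P_n}=O_P(n^{-1/2}),\qquad \sup_s\|\widehat f(s)-f_n(s)\|_{P_n}\le\|\Delta\|_\infty(P_n|X|^4)^{1/2}=O_P(\delta_n). \tag{A.4}$$
Moreover, $P_n(\widehat MX^T)=0$ exactly, and $\widetilde X\otimes U_n$ is centered. Hence
$$\sqrt nP_n\widehat W=\sqrt nP_n(\widehat M\otimes U_n)=\mathbb G_nW_n+O_P(n^{-1/2})=O_P(1). \tag{A.5}$$

*Step 3: the regression coefficients.* Put $\widetilde e=\widehat f-\langle\widehat W,v_n\rangle$. By (A.4), uniformly in $s$,
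$$\|\widetilde e-e_n\|_{P_n}=O_P\{\delta_n+(n\alpha)^{-1/2}\}.$$
Using $\alpha v_n=E(W_ne_n)$, we have
$$\widehat v-v_n=(\widehat C+\alpha)^{-1}\Big[P_n\{\widehat W(\widetilde e-e_n)\}+P_n\{(\widehat W-W_n)e_n\}+(P_n-E)(W_ne_n)\Big].$$
The three terms contribute as follows, uniformly in $s$.

- The first contributes at most $\alpha^{-1/2}\|\widetilde e-e_n\|_{P_n}$, by the empirical version of (A.2).
- The second contributes $O_P(n^{-1/2}/\alpha)$, by (A.4) and Lemma 5.
- The third contributes $O_P(\delta_n/\alpha)$, by Lemma 5.

Therefore
$$\sup_s\|\widehat v(s)-v_n(s)\|=O_P(\delta_n/\alpha)=o_P(1). \tag{A.6}$$

*Step 4: weak convergence.* By (A.5), (A.6) and $\sup_s\|v_n(s)\|=O(\alpha^{-1/2})$, expression (A.3) equals $\mathbb G_ne_n(s)+o_P(1)$ uniformly in $s$. Lemma 4 gives tightness in $C(\mathcal S)$. Lemma 3 gives $\mathbb G_ne_n(s)=\mathbb G_ne(s)+o_P(1)$ for each fixed $s$.

These statements hold for every $k$, and $\widehat\Omega\to\Omega$ in probability. The multivariate central limit theorem now yields the existence of $\mathcal Z$, the weak convergence and the pointwise expansion.

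*Step 5: the bootstrap.* For fixed $s$,
$$\|\widehat e-e\|_{P_n}\le\|\widehat W\|_{P_n}\|\widehat v-v_n\|+\|\widetilde e-e_n\|_{P_n}+\|e_n-e\|_{P_n}=o_P(1),$$
where the last term is handled by Lemma 3 and Markov's inequality. By the law of large numbers, the conditional covariance of $\widehat{\mathcal Z}$ converges pointwise to $V$ in probability.

Since $\mathbf R$ is symmetric and $\mathbf R^2\preceq I$, (F3) gives
$$\begin{aligned}E_g\,\omega(n^{-1/2}g^T\mathbf R\widehat f,\eta_n)&\le E_g\,\omega(n^{-1/2}g^T\widehat f,\eta_n)\\&\le E_g\,\omega\{\mathbb G_n(gf_n),\eta_n\}+2\|\Delta\|_\infty(P_n|X|^4)^{1/2}.\end{aligned}$$
This is $o_P(1)$ for every $\eta_n\to0$, by Lemma 2 and (A.4). The conditionally Gaussian process $\widehat{\mathcal Z}$ is thus asymptotically equicontinuous and has the required finite-dimensional limits, both in probability. ∎

### A.3 Proof of Theorem 2

*Construction of the paths.* Fix $b\in\mathbb H$ and write $\ell=\ell_b$. The signed measure $(1+\theta\ell)P$ has the required conditional mean, but it need not be positive. We reflect its negative part and then add an atom to restore the mean.

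Let $\varkappa=E(|1+\theta\ell|\mid X)$, which is at least one by Lemma 1(ii). Under $P_{\theta,b}$, define the expectation of a bounded measurable $\varphi(X,Y-X^T\beta)$ to be
$$E\Big[\frac{(1+\theta\ell)^+\varphi(X,U)+(1+\theta\ell)^-\varphi(X,-U)}{\varkappa^2}+(1-\varkappa^{-1})\,\varphi\{X,\theta(1+\varkappa^{-1})X^Tb\}\Big].$$
Given $X$, the total mass is $\varkappa^{-1}+(1-\varkappa^{-1})=1$. By Lemma 1(ii), the conditional mean of $Y-X^T\beta$ is
$$\varkappa^{-2}\theta X^Tb+(1-\varkappa^{-2})\theta X^Tb=\theta X^Tb .$$
So $P_{\theta,b}$ obeys (1.1) with coefficient function $\beta+\theta b$.

The total variation norm of $P_{\theta,b}-(1+\theta\ell)^+P$ is at most
$$4E(\varkappa-1)=8E(1+\theta\ell)^-\le8\theta^2E\{\ell^21(|\theta\ell|>1)\}=o(\theta^2).$$
The Hellinger distance between these two measures is therefore $o(\theta)$. By dominated convergence, $\theta^{-1}[\{(1+\theta\ell)^+\}^{1/2}-1]\to\ell/2$ in $L^2$. Hence the path is differentiable in quadratic mean with score $\ell$.

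If $U$ is Gaussian given $X$, then so is $(U,\ell)$. Put $\upsilon=E(\ell^2\mid X)$, and use instead the density $\exp(\theta\ell-\theta^2\upsilon/2)$. It shifts the response by $\theta X^Tb$ and changes nothing else. The quotient $\theta^{-1}(e^{\theta\ell/2-\theta^2\upsilon/4}-1)$ tends to $\ell/2$ almost surely. Its second moment is $2\theta^{-2}E(1-e^{-\theta^2\upsilon/8})$, which tends to $E\ell^2/4$. It therefore converges in $L^2$.

In either case, the log likelihood ratio of the sample at $\theta=n^{-1/2}$ is
$$\mathbb G_n\ell_b-\tfrac12\|b\|_{\mathbb H}^2+o_P(1) \tag{A.7}$$
(van der Vaart and Wellner, 1996, Lemma 3.10.11). Noise with a fixed conditional law does not alter this ratio.

*Parts (a) and (b).* We use Theorems 3.11.2 and 3.11.5 of van der Vaart and Wellner (1996), in the following form. Suppose that (A.7) holds on a linear space of directions, and that the local parameter is $\beta+n^{-1/2}Ab$ with $A$ continuous and linear. Let $\mathcal Z_A$ be a tight centered Gaussian element such that, for each continuous linear functional $\mu$, $\operatorname{Var}\mu(\mathcal Z_A)$ is the squared norm of $b\mapsto\mu(Ab)$. Then every regular limit law has the law of $\mathcal Z_A$ as a convolution factor. Moreover, the local minimax risk over finite sets of directions is at least $E\mathcal L(\mathcal Z_A)$.

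Since $\psi$ is $L^2$-continuous, $\mathbb H$ embeds continuously in $C(\mathcal S)^p$. For a vector $\mu$ of finite signed measures, $\mu(b)=E\{\mu(\psi)\ell_b\}$, where $\mu(\psi)\in\mathcal T$ is an $L^2$-valued integral. On any dense subspace of $\mathbb H$, this functional has squared norm $E\mu(\psi)^2=\operatorname{Var}\mu(\mathcal Z)$. Taking $A$ to be the embedding proves (a).

For (b), take $A=B_J$, and note that an estimator based on the transformed curves is also one based on the original curves. This gives $\mathcal R_J(T)\ge E\mathcal L(B_J\mathcal Z)$. Since $B_J\mathcal Z\to\mathcal Z$ uniformly almost surely, (b) follows.

*Part (c).* By Theorem 1, (A.7) and Le Cam's third lemma, under $P_{1/\sqrt n,b}$,
$$\sqrt n(\widehat\beta-\beta)\Rightarrow\mathcal Z+E(\psi\ell_b)=\mathcal Z+b .$$
This is the stated regularity.

The law with error $B_JU$ satisfies (C1) and (C2). Denote its associated objects by $\mathcal N^J$, $\Pi^J$, $\psi^J$ and $\mathcal Z^J$. Since $\mathcal N^J\subset\mathcal N$, the coordinates of $\psi^J(s)-B_J\psi(s)$ lie in $\mathcal N$. Hence $E(\psi^J\ell_b)=B_Jb$. The preceding argument then gives $\mathcal R_J(\widehat\beta)=E\mathcal L(\mathcal Z^J)$.

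It remains to show that $\mathcal Z^J\Rightarrow\mathcal Z$. Each generator $m(X)U(t)$ of $\mathcal N$ is the $L^2$ limit of $m(X)B_JU(t)\in\mathcal N^J$. So $\Pi^J\to\Pi$ strongly, and $\psi^J(s)\to\psi(s)$ in $L^2$. This gives convergence of the finite-dimensional distributions.

For tightness, let $\Gamma$ be the Gaussian limit of $\mathbb G_n(\Omega^{-1}XU)$. The covariance of $\mathcal Z^J$ is dominated by that of $B_J\Gamma$. By (F3),
$$E\omega(\mathcal Z^J,\eta)\le E\omega(\Gamma,\eta)+2E\|B_J\Gamma-\Gamma\|_\infty ,$$
which tends to zero as $J\to\infty$ and $\eta\to0$. ∎

## Appendix B. On the choice of instruments: proof of Theorem 3

(a) Apply Lemma 1(i) to the coordinates of $m(X)-\Omega^{-1}X$. It shows that the coordinates of $m(X)U(s)-\psi(s)$ lie in $\mathcal N$. They are therefore orthogonal to $\psi(s)$, and the identity follows.

(b) The stated $m$ is a local instrument at every $s$. For a generator $m'(X)U(t)$ of $\mathcal N$,
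$$E\{m(X)U(s)\,m'(X)U(t)\}=\Sigma_0(s,t)\,\Omega_\sigma^{-1}E\{Xm'(X)\}=0 .$$
So $m(X)U(s)-\psi(s)$ lies in $\mathcal N$ and is orthogonal to $\mathcal N$. It therefore vanishes, and the formula for $V$ follows.

(c) By (a), equality means that $\psi(s)=m_s(X)U(s)$ for a local instrument $m_s$. Lemma 1(ii) then gives
$$m_s(X)\,\Sigma_X(s,t)=V(s,t)X\quad\text{almost surely.}$$
Taking $t=s$ gives $m_s(X)=V(s,s)X/\Sigma_X(s,s)$. Since $E\{m_s(X)X^T\}=I$, the matrix $V(s,s)$ is nonsingular. Therefore
$$V(s,s)^{-1}V(s,t)\,X=\frac{\Sigma_X(s,t)}{\Sigma_X(s,s)}\,X .$$

Thus $X$ is almost surely an eigenvector of a fixed matrix. The eigenspaces that carry positive probability are linearly independent, and they span $\mathbb R^p$ because $\Omega$ is nonsingular. By hypothesis there can be only one of them. The ratio on the right is therefore constant.

Put $\Sigma_0=E\Sigma_X$ and $\sigma_s^2(X)=\Sigma_X(s,s)/\Sigma_0(s,s)$. Taking expectations identifies the constant, and gives $\Sigma_X(s,t)=\sigma_s^2(X)\Sigma_0(s,t)$. By symmetry, $\sigma_s^2(X)=\sigma_t^2(X)$ almost surely whenever $\Sigma_0(s,t)\ne0$. The function $\Sigma_0$ is continuous and positive on the diagonal, so $s\mapsto\sigma_s^2(X)\in L^1$ is locally constant. Since $\mathcal S$ is connected, it is constant, and $\Sigma_X$ is separable. ∎
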